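# How Much Do Labels Matter in a Distance between Predict-then-Optimize Tasks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset distances are used to judge whether a model will transfer to a new domain. For Predict-then-Optimize (PtO) tasks, Rodriguez-Diaz et al. (2025) bound the target decision regret using OTD³, an optimal transport cost over features, labels and decisions. Their bound needs the target labels and charges a fixed price for label shift, even when no decision changes. In this work, we show that its label weight must be doubled for it to hold. We then prove that, for objectives affine in a label that ranges over a convex set, this weight can be made arbitrarily small. With decision weight $1+a$ and weight $b$ on the source regret of a reference model, a label weight of about $k_1\big(\frac{\log a}{4a}+\frac1{2b}\big)$ suffices, where $k_1$ is the Lipschitz constant of decision quality in the prediction. Our trade-off is optimal up to a factor $1+o(1)$, and it yields an adaptation bound whose distance uses no target labels. For linear programs with discontinuous oracles, we prove such a bound in terms of the Gaussian width of the feasible set.

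## 1 Introduction

Choosing training data for a new domain requires a way to compare datasets. Domain adaptation theory supports this choice by bounding the target error with a distance between the domains and the errors of a reference model that works well on both (Ben-David et al., 2010). In supervised learning, optimal transport (OT) provides such a distance, and it can be computed without target labels (Courty et al., 2017).

In Predict-then-Optimize (PtO), predictions parametrize an optimization problem, and a model is judged by the regret of the resulting decisions (Donti et al., 2017; Elmachtoub and Grigas, 2022). Regret is asymmetric and violates the triangle inequality, so the supervised theory does not apply. Rodriguez-Diaz et al. (2025) therefore proposed OTD³, which weights feature, label and decision differences, and stated an adaptation bound for one choice of weights. That bound uses the true target labels, from which the target regret could be computed directly. They leave open how much each component should count. In their shortest path experiment, the best label weight was zero.

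In this work we determine, to leading order, how small the label weight can be. Our contributions are:

- We prove an adaptation bound that contains the corrected OTD³ bound as a limiting case and allows an arbitrarily small label weight (Theorem 5.2). It uses one additional structural assumption, which cannot be dropped.
- We prove a lower bound that matches it, including the leading constant (Theorem 5.3).
- We derive population and finite-sample bounds whose distance needs no target labels (Corollaries 5.4 and 5.5).
- We remove the Lipschitz assumption on the oracle for linear objectives (Theorem 5.6).

## 2 Related Work

**Optimal Transport and Adaptation.** Courty et al. (2017) prove an OT adaptation bound for symmetric Lipschitz losses that satisfy the triangle inequality. We use their transferability condition and their way of applying it. Alvarez-Melis and Fusi (2020) define an OT distance between labeled datasets, which Rodriguez-Diaz et al. (2025) extend to decisions. Theorem 5.5 of the latter paper is the closest result to ours. Bertsimas and Mundru (2023) and Liu and Liu (2026) take regret itself as a transport cost. Liu and Liu show that the resulting divergence is Lipschitz in the Wasserstein distance between label distributions, which again puts a fixed price on label shift. They do not consider features or a reference model.

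**Stability of Optimal Decisions.** For a smooth convex function on a whole Euclidean space, the Bregman divergence controls the squared difference of gradients (Nesterov, 2004, Theorem 2.1.5). Drori (2018) shows that this inequality can fail on a convex subdomain, and chains a local version along segments. Our Lemma A.1 uses an infinitesimal form of that idea. The logarithm in our results is the loss caused by the boundary of the label space. Near-ties under random costs have been studied by Beier and Vöcking (2006) and Chatterjee and Ray (2024), and Friedlander (2026) bounds stability radii through a Gaussian width estimate. Theorem 5.6 is in the same spirit, and uses the perturbed optimal value of Berthet et al. (2020).

## 3 Background

### 3.1 Predict-then-Optimize

Features lie in a metric space $(\mathcal X,d_{\mathcal X})$, and labels lie in a subset $\mathcal Y$ of a normed space. An oracle returns $w^*(y)\in\arg\max_{z\in\Omega}g(z;y)$. For a prediction $p$ and a label $y$, the decision quality, optimal value and regret are
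$$q(p,y)=g(w^*(p);y),\qquad V(y)=q(y,y),\qquad r(p,y)=V(y)-q(p,y)\ge0 .$$
For $f:\mathcal X\to\mathcal Y$, let $\mathrm{err}_S(f)$ and $\mathrm{err}_T(f)$ be the means of $r(f(x),y)$ under the source distribution $\mathcal P_S$ and the target distribution $\mathcal P_T$. All maps are measurable, and $\log_+=\max\{\log,0\}$.

### 3.2 The Decision-Aware Distance

For a coupling $\Pi$ of $(x_t,y_t)\sim\mathcal P_T$ and $(x_s,y_s)\sim\mathcal P_S$, let
$$C_\Pi(f;\beta_X,\beta_Y,\beta_W)=\mathbb E_\Pi\big[\beta_X\,d_{\mathcal X}(x_t,x_s)+\beta_Y\|y_t-y_s\|+\beta_W\,r(f(x_t),y_s)\big],$$
and let $\mathrm{OTD}^3=\inf_\Pi C_\Pi$. The regret in the last term equals $l_g(z_t,z_s;y_s,y_s)$, where $z_t=w^*(f(x_t))$, $z_s=w^*(y_s)$, and $l_g(z,z';y,y')=|g(z;y)-g(z';y')|$ is the decision quality disparity. This is therefore the distance in the bound of Rodriguez-Diaz et al., with unnormalized weights. If $\beta_Y=0$, it does not depend on the target labels.

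### 3.3 The Existing Adaptation Bound

**Assumption 3.1.** There are $k_1,k_2>0$ such that $|q(p,y)-q(p',y')|\le k_1\|p-p'\|+k_2\|y-y'\|$ for all $p,p',y,y'\in\mathcal Y$.

**Definition 3.2** (Courty et al., 2017). A map $h$ on $\mathcal X$ is *$\phi$-Lipschitz transferable* with respect to $\Pi$ if $\Pi\big[\|h(x_t)-h(x_s)\|>\lambda d_{\mathcal X}(x_t,x_s)\big]\le\phi(\lambda)$ for all $\lambda>0$.

If the range of such a map has diameter at most $L$, splitting on this event gives
$$\mathbb E_\Pi\|h(x_t)-h(x_s)\|\le L\phi(\lambda)+\lambda\,\mathbb E_\Pi d_{\mathcal X}(x_t,x_s).\tag{1}$$

Let the reference model $\tilde f$ be such a map, with $\Pi$ the optimal coupling. Under Assumption 3.1, Rodriguez-Diaz et al. state that
$$\mathrm{err}_T(f)\le \mathrm{err}_S(\tilde f)+\mathrm{err}_T(\tilde f)+k_1L\phi(\lambda)+\mathrm{OTD}^3(f;\lambda k_1,k_2,1).\tag{2}$$

## 4 Motivating Example

Let $\mathcal X$ be a single point, so that the feature term and $\phi$ vanish. Take $\mathcal Y=\Omega=[-1,1]$ and $g(z;y)=zy-z^2/20$. The oracle clips $10y$ to $[-1,1]$, and Assumption 3.1 holds with $k_1=11$ and $k_2=1$.

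First let $y_s=-0.1$, $y_t=1$, $f=-1$ and $\tilde f=1$. Then $\mathrm{err}_T(f)=2$. On the right of (2), $\mathrm{err}_S(\tilde f)=0.2$, the label term is $1.1$, and everything else is zero. So (2) reads $2\le1.3$ and fails as stated. Its proof uses $l_g(z_t,z_s;y_s,y_s)$ where the triangle inequality gives $l_g(z_t,z_s;y_t,y_s)$. Accounting for the difference raises the label weight to $2k_2$. We call the result the *corrected bound*.

At that weight the reference model serves no purpose. Since $r(p,\cdot)$ is $2k_2$-Lipschitz (compare Liu and Liu, 2026, eq. (9)), we already have $\mathrm{err}_T(f)\le\mathrm{OTD}^3(f;0,2k_2,1)$. The corrected bound is also loose. If $y_s=0.1$, $y_t=1$ and $f=\tilde f=1$, then every regret is zero, but the bound is $1.8$.

A useful bound should let a good reference model offset the label shift. In this last case, Corollary 5.4 below gives zero.

## 5 Adaptation Bounds with Small Label Weight

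All proofs are in the supplementary material.

### 5.1 Decision Regret Adaptation Bound

**Assumption 5.1.** The set $\mathcal Y$ is convex, and $g(z;\cdot)$ is affine for every $z\in\Omega$.

This covers linear objectives with any regularizer, and any expected cost when the label is a vector of scenario probabilities. It places no condition on $\Omega$. For $a,b>0$, define
$$\theta(a,b)=\frac{1+\log_+(8a)}{4a}+\frac1{2b},\qquad 
\kappa(a,b)=\inf_{0<\rho\le1}\Big\{2k_2(1-\rho)+k_1\rho\,\theta\Big(\frac a\rho,\frac b\rho\Big)\Big\}.$$
Taking $\rho\to0$ and $\rho=1$ shows that $\kappa(a,b)\le\min\{2k_2,\,k_1\theta(a,b)\}$.

**Theorem 5.2.** *Suppose Assumptions 3.1 and 5.1 hold. Let $\Pi$ be any coupling, and let $f,\tilde f:\mathcal X\to\mathcal Y$. Suppose $\tilde f$ is $\phi$-Lipschitz transferable with respect to $\Pi$ and has range of diameter at most $L$. Then for all $a,b,\lambda>0$,*
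$$\mathrm{err}_T(f)\le b\,\mathrm{err}_S(\tilde f)+\mathrm{err}_T(\tilde f)+k_1L\phi(\lambda)+C_\Pi\big(f;\lambda k_1,\kappa(a,b),1+a\big).\tag{3}$$
*For an optimal coupling, the last term is $\mathrm{OTD}^3(f;\lambda k_1,\kappa(a,b),1+a)$.*

Setting $b=1$ and letting $a\to0$ recovers the corrected bound. As $a$ and $b$ grow, the label weight tends to zero. The feature weight, the transferability term and the coefficient of $\mathrm{err}_T(\tilde f)$ stay as in (2).

Neither half of Assumption 5.1 can be dropped. Consider $g=zy$ with $\mathcal Y=\{-1,0,1\}$ and $\Omega=\{-1,1\}$, or $g=-y^2(z-y)^2$ with $\mathcal Y=\Omega=[-1,1]$ and $w^*(y)=y$. Both satisfy Assumption 3.1. With $y_s=0$, $y_t=1$, $f=-1$ and $\tilde f=1$, only the label term on the right of (3) is nonzero. Its weight must then be at least $\mathrm{err}_T(f)\ge2$, whatever $a$ and $b$ are.

### 5.2 The Label Weight Is Optimal

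Let $\kappa^*(a,b)$ be the smallest number that can replace $\kappa(a,b)$ in Theorem 5.2 for all problems with constants $k_1,k_2$.

**Theorem 5.3.** *Let $\theta_0=\frac{\log a}{4a}+\frac1{2b}$ and $\rho=\min\{1,\frac{k_2}{k_1\theta_0}\}$. As $a,b\to\infty$, uniformly in $k_1,k_2>0$, both $\kappa^*(a,b)$ and $\kappa(a,b)$ equal*
$$(1+o(1))\,k_1\theta_0\,\rho(2-\rho).$$
*The lower bound uses one feature point, labels in $[0,1]^2$, a scalar concave program, and a reference model with $\mathrm{err}_T(\tilde f)=0$.*

Once $k_1\theta_0\le k_2$, the optimal label weight is thus asymptotic to $k_1\theta_0$. To reach a small label weight $\eta k_1$, the weight $b$ must be of order $1/\eta$ and the decision weight must be of order $\log(1/\eta)/\eta$. Raising the feature weight or the coefficient of $\mathrm{err}_T(\tilde f)$ does not help.

### 5.3 Adaptation without Target Labels

**Corollary 5.4.** *In the setting of Theorem 5.2, let $\varepsilon=\mathbb E_\Pi\,r(f(x_t),y_s)$, $\tilde\varepsilon=\mathrm{err}_S(\tilde f)$ and $A\ge k_1\mathbb E_\Pi\|y_t-y_s\|$ be finite. Then*
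$$\mathrm{err}_T(f)\le\mathrm{err}_T(\tilde f)+k_1L\phi(\lambda)+C_\Pi(f;\lambda k_1,0,1)+\sqrt{2A\tilde\varepsilon}+\sqrt{A\varepsilon\big(3+\log_+(A/\varepsilon)\big)},$$
*where the last term is zero if $\varepsilon=0$.*

Label shift now enters only through products with regrets measured on source labels. If $\mathcal Y$ is bounded, we may take $A=k_1\operatorname{diam}\mathcal Y$. The target labels then appear on the right only in $\mathrm{err}_T(\tilde f)$, as in the supervised theory.

Both square roots are necessary. With this $A$, Appendix C gives instances with one feature point, $\mathrm{err}_T(\tilde f)=0$ and $\varepsilon,\tilde\varepsilon\to0$ in which
$$\mathrm{err}_T(f)\ge(1-o(1))\Big(\sqrt{2A\tilde\varepsilon}+\sqrt{\tfrac12A\varepsilon\log(A/\varepsilon)}\Big).\tag{4}$$

Now suppose we have $n_S$ i.i.d. labeled source samples and $n_T$ i.i.d. unlabeled target samples. Let $\widehat{\mathrm{OTD}}{}^3$ be the distance between the empirical distributions. For a model class $\mathcal F$, let $\mathfrak R$ be the expected Rademacher complexity of $\{(x,y)\mapsto r(f(x),y):f\in\mathcal F\}$ on $n_T$ target samples. El Balghiti et al. (2019) estimate such complexities.

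**Corollary 5.5.** *Suppose Assumptions 3.1 and 5.1 hold and $A=k_1\operatorname{diam}\mathcal Y<\infty$. Fix a $\lambda$-Lipschitz $\tilde f$. With probability at least $1-\delta$, for all $f\in\mathcal F$ and $a>0$,*
$$\begin{aligned}\mathrm{err}_T(f)\le{}&\mathrm{err}_T(\tilde f)+\sqrt{2A\,\mathrm{err}_S(\tilde f)}+\widehat{\mathrm{OTD}}{}^3(f;\lambda k_1,0,1+a)+A\,\frac{1+\log_+(8a)}{4a}\\&+2\mathfrak R+A\sqrt{2\log(2/\delta)}\,\big(n_S^{-1/2}+n_T^{-1/2}\big).\end{aligned}$$

### 5.4 Discontinuous Oracles

Combinatorial problems generally violate Assumption 3.1, because their decisions jump at ties. In this subsection we drop that assumption. Let $\Omega\subset\mathbb R^d$ be compact, let $\mathcal Y=\mathbb R^d$ with the Euclidean norm, and let $g(z;y)=\langle z,y\rangle$. Assume that source labels are integrable. For an independent standard Gaussian vector $N$, define
$$\Gamma(t)=\mathbb E\big[V(y_s+tN)-V(y_s)\big],\qquad \mathrm{wid}(\Omega)=\mathbb E\,V(N).$$
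The first quantity measures near-ties in the source, and can be estimated with one extra oracle call per source sample. The second is the Gaussian width.

**Theorem 5.6.** *Suppose target labels have norm at most $B$, and $w^*\circ\tilde f$ is $\phi$-Lipschitz transferable with respect to a coupling $\Pi$. Define $\varepsilon$ and $\tilde\varepsilon$ as in Corollary 5.4.*

*(i) For all $t,\lambda>0$, with $M=\sqrt{\pi/2}\,B/t$,*
$$\mathrm{err}_T(f)\le M\,\mathrm{err}_S(\tilde f)+\mathrm{err}_T(\tilde f)+B\operatorname{diam}(\Omega)\,\phi(\lambda)+C_\Pi(f;\lambda B,0,M)+2M\Gamma(t).$$

*(ii) Suppose the law of $y_s$ is a convolution with $\mathcal N(0,\sigma^2\mathrm{Id})$, and put $I=\mathrm{wid}(\Omega)/\sigma$. Alternatively, suppose it has a density $\psi\in W^{1,1}(\mathbb R^d)$, and put $I=\int V(-\nabla\psi)$. In either case,*
$$\mathrm{err}_T(f)\le\mathrm{err}_T(\tilde f)+B\operatorname{diam}(\Omega)\,\phi(\lambda)+\lambda B\,\mathbb E_\Pi d_{\mathcal X}(x_t,x_s)+B\sqrt{2\pi I(\varepsilon+\tilde\varepsilon)}.$$

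*(iii) For every finite $\Omega$ with at least two points and $y_s\sim\mathcal N(0,\sigma^2\mathrm{Id})$, the factor $\sqrt{2\pi}$ in (ii) cannot be replaced by any number below $2$.*

The last term in (ii) is therefore within a factor $1.26$ of the best possible for each finite feasible set. Transferability is required of the decisions of $\tilde f$ because scaling $\tilde f$ down shrinks its Lipschitz constant without changing which decisions are optimal for it.

## 6 Application Settings

We consider the three tasks studied by Rodriguez-Diaz et al. We report no new experiments.

**Top-K.** Theorem 5.6(i) applies when target labels are bounded. For $K$ out of $d$ items, the standard bound on Gaussian maxima gives $\mathrm{wid}(\Omega)\le K\sqrt{2\log(ed/K)}$. With Gaussian-smoothed source labels, $I$ thus depends on $d$ only through a logarithm.

**Shortest Path.** Theorem 5.6(i) gives a bound with label weight zero, the value that performed best in their Warcraft experiment. Terrain costs there are discrete, so part (ii) does not apply and $\Gamma$ must be estimated.

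**Inventory Stock.** Take labels to be probability vectors over the demand levels. The expected cost is affine in this vector and strongly convex in the order quantity, whose optimum lies in a bounded interval. Hence the oracle is Lipschitz, Assumptions 3.1 and 5.1 hold, and Theorem 5.2 and both corollaries apply.

## 7 Discussion

When a model decides well in both domains, the label component of a PtO distance can be exchanged for weight on the decision component. We have found the rate of this exchange to leading order, and obtained bounds whose distance can be computed before any target label is collected.

The exact value of $\kappa^*(a,b)$ for small $a$ and $b$ remains open, as does the best constant in Theorem 5.6(ii). It would also be useful to test whether the weights suggested here improve source selection in practice.

---

# Supplementary Material

## A Preamble for Theorem 5.2

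The following lemma replaces the triangle inequality.

**Lemma A.1.** *Suppose Assumptions 3.1 and 5.1 hold. Let $y,u,p,\tilde p\in\mathcal Y$ and $A=k_1\|u-y\|$. For all $a,b>0$,*
$$q(y,u)-q(p,u)\le(1+a)\,r(p,y)+A\,\frac{1+\log_+(8a)}{4a},\tag{5}$$
$$q(\tilde p,u)-q(y,u)\le b\,r(\tilde p,y)+\frac A{2b}.\tag{6}$$

*Proof.* **Reduction to a triangle.** Let $T=\operatorname{conv}\{0,e_1,e_2\}\subset\mathbb R^2$. Let $\Lambda:T\to\mathcal Y$ be the affine map sending $0,e_1,e_2$ to $y,p,u$. It need not be injective. Put
$$Q(\xi,\zeta)=q(\Lambda\xi,\Lambda\zeta),\qquad v(\xi)=Q(\xi,\xi),\qquad G_i(\xi)=Q(\xi,e_i)-Q(\xi,0).$$
The map $G=(G_1,G_2)$ is Lipschitz by Assumption 3.1. Since $Q$ is affine in $\zeta$,
$$Q(\xi,\zeta)=v(\xi)+\langle G(\xi),\zeta-\xi\rangle.\tag{7}$$
Optimality of the oracle gives $Q(\xi,\zeta)\le v(\zeta)$ and $Q(\zeta,\xi)\le v(\xi)$. Hence, for all $\xi,\zeta\in T$,
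$$0\le v(\zeta)-v(\xi)-\langle G(\xi),\zeta-\xi\rangle\le\langle G(\zeta)-G(\xi),\zeta-\xi\rangle .$$
So $v$ is convex and differentiable on $T$, with gradient $G$. By Rademacher's theorem, $H=DG$ exists at almost every interior point. There it is the second derivative of a convex function, so it is symmetric and positive semidefinite.

At such a point, (7) gives $\nabla_\xi Q(\xi,\zeta)=H(\xi)(\zeta-\xi)$. Moving $\xi$ by $\delta e_2$ moves $\Lambda\xi$ by $\delta(u-y)$. Assumption 3.1 therefore yields
$$|\langle H(\xi)e_2,\zeta-\xi\rangle|\le A\qquad\text{for all }\zeta\in T.\tag{8}$$

**Proof of (5).** By Fubini's theorem, for almost every $\omega$ on the open edge $(e_1,e_2)$, the matrix $H(t\omega)$ exists for almost every $t\in(0,1)$. Fix such an $\omega$. At $\xi=t\omega$, write
$$h=\langle H\omega,\omega\rangle\ge0,\qquad m=-\langle He_2,\omega\rangle,\qquad c=\langle He_2,e_2\rangle .$$
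Applying (8) with $\zeta=0$, $\omega$ and $e_2$ gives
$$t|m|\le A,\qquad (1-t)|m|\le A,\qquad c+tm\le A .$$
Adding the first two gives $|m|\le2A$. If $m>0$, the third gives $c\le A$, and positive semidefiniteness then gives
$$m\le\sqrt{ch}\le\sqrt{Ah}\le ath+\frac A{4at}.$$
Whatever the sign of $m$, we conclude that
$$m-ath\le A\min\Big\{2,\frac1{4at}\Big\}.\tag{9}$$

The Lipschitz function $t\mapsto Q(t\omega,\zeta)$ has derivative $\langle H\omega,\zeta-t\omega\rangle$ almost everywhere. This equals $-th$ for $\zeta=0$ and $-m-th$ for $\zeta=e_2$. Integrating,
$$r(\Lambda\omega,y)=\int_0^1th\,dt,\qquad q(y,u)-q(\Lambda\omega,u)=\int_0^1(m+th)\,dt .$$
By (9),
$$q(y,u)-q(\Lambda\omega,u)-(1+a)\,r(\Lambda\omega,y)\le A\int_0^1\min\Big\{2,\frac1{4at}\Big\}dt\le A\,\frac{1+\log_+(8a)}{4a}.$$
The left side is continuous in $\omega$. Letting $\omega\to e_1$ proves (5).

**Proof of (6).** Let $R(s)=v(se_2)-Q(0,se_2)$. Then $R(0)=0$ and $R'(s)=G_2(se_2)-G_2(0)$. By (7) and Assumption 3.1,
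$$R(s)+(1-s)R'(s)=Q(se_2,e_2)-Q(0,e_2)\le As .$$
Hence, for $0\le s<1$,
$$\frac{d}{ds}\frac{R(s)}{1-s}\le\frac{As}{(1-s)^2}\le\frac{As}{(1-s)^3}=\frac A2\frac d{ds}\Big(\frac s{1-s}\Big)^2 .$$
Integrating gives $R(s)\le As^2/(2(1-s))$. Optimality at the label $(1-s)y+su$ gives
$$(1-s)\,q(\tilde p,y)+s\,q(\tilde p,u)\le v(se_2)=R(s)+(1-s)\,q(y,y)+s\,q(y,u).$$
Divide by $s$ and take $s=1/(1+b)$ to obtain (6). ∎

## B Proofs of Theorem 5.2 and Its Corollaries

**Proof of Theorem 5.2.** Fix $y,u,p,\tilde p\in\mathcal Y$ and $\rho\in(0,1]$. Adding (5) and (6) with parameters $a/\rho$ and $b/\rho$ gives
$$q(\tilde p,u)-q(p,u)\le\Big(1+\frac a\rho\Big)r(p,y)+\frac b\rho\,r(\tilde p,y)+k_1\theta\Big(\frac a\rho,\frac b\rho\Big)\|u-y\|.$$
Assumption 3.1 and $q(\tilde p,y)\le V(y)$ also give
$$q(\tilde p,u)-q(p,u)\le r(p,y)+2k_2\|u-y\|.$$
Average the two inequalities with weights $\rho$ and $1-\rho$, and take the infimum over $\rho$:
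$$q(\tilde p,u)-q(p,u)\le(1+a)\,r(p,y)+b\,r(\tilde p,y)+\kappa(a,b)\|u-y\|.\tag{10}$$
For a coupled pair of samples,
$$\begin{aligned}r(f(x_t),y_t)&=r(\tilde f(x_t),y_t)+q(\tilde f(x_t),y_t)-q(f(x_t),y_t)\\&\le r(\tilde f(x_t),y_t)+k_1\|\tilde f(x_t)-\tilde f(x_s)\|+\big[q(\tilde f(x_s),y_t)-q(f(x_t),y_t)\big].\end{aligned}$$
Bound the bracket by (10) with $(y,u,p,\tilde p)=(y_s,y_t,f(x_t),\tilde f(x_s))$. All resulting terms are nonnegative. Integrating against $\Pi$ and applying (1) proves (3). ∎

**Proof of Corollary 5.4.** Since $\kappa\le k_1\theta$, the right side of (3) exceeds $\mathrm{err}_T(\tilde f)+k_1L\phi(\lambda)+C_\Pi(f;\lambda k_1,0,1)$ by at most
$$\Big[b\tilde\varepsilon+\frac A{2b}\Big]+\Big[a\varepsilon+A\,\frac{1+\log_+(8a)}{4a}\Big].$$
If $A$ or the relevant regret is zero, the infimum of that bracket is zero. Otherwise, the first bracket has minimum $\sqrt{2A\tilde\varepsilon}$. For the second, let $\ell=3+\log_+(A/\varepsilon)$ and $a=\frac12\sqrt{A\ell/\varepsilon}$. Then
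$$1+\log_+(8a)\le1+\log4+\tfrac12(\ell-3)+\tfrac12\log\ell\le\ell,$$
because $\ell-\log\ell\ge3-\log3>2\log4-1$. So the second bracket is at most $\sqrt{A\varepsilon\ell}$. ∎

**Proof of Corollary 5.5.** Apply Theorem 5.2 to the empirical distributions, including the unobserved target labels. Use a coupling that is optimal for the weights $(\lambda k_1,0,1+a)$. We may take $\phi(\lambda)=0$, and the label term is at most $A\theta(a,b)$. Optimizing over $b$ gives
$$\widehat{\mathrm{err}}_T(f)-\widehat{\mathrm{err}}_T(\tilde f)\le\sqrt{2A\,\widehat{\mathrm{err}}_S(\tilde f)}+\widehat{\mathrm{OTD}}{}^3(f;\lambda k_1,0,1+a)+A\,\frac{1+\log_+(8a)}{4a}.$$
All regrets lie in $[0,A]$, since $r(p,y)\le k_1\|p-y\|$. Put $\tau=\log(2/\delta)$ and $\tilde\varepsilon=\mathrm{err}_S(\tilde f)$. By Bernstein's inequality, with probability at least $1-\delta/2$,
$$\widehat{\mathrm{err}}_S(\tilde f)\le\tilde\varepsilon+\sqrt{2A\tilde\varepsilon\tau/n_S}+\frac{2A\tau}{3n_S}\le\Big(\sqrt{\tilde\varepsilon}+\sqrt{A\tau/n_S}\Big)^2 .$$
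The loss differences between $f$ and $\tilde f$ lie in $[-A,A]$. By symmetrization and McDiarmid's inequality, with probability at least $1-\delta/2$, the quantity $\mathrm{err}_T(f)-\mathrm{err}_T(\tilde f)$ exceeds its empirical version by at most $2\mathfrak R+A\sqrt{2\tau/n_T}$ for all $f\in\mathcal F$. A union bound finishes the proof. ∎

## C Proof of Theorem 5.3

Assume $a\ge16$ and $b\ge1$, and let $\theta_0$ and $\rho$ be as in the theorem.

**Upper bound.** We have $k_2(1-\rho)=k_1\theta_0\rho(1-\rho)$ and $\rho(1+\log(8/\rho))\le4$. Using this $\rho$ in the definition of $\kappa$,
$$\kappa^*\le\kappa\le2k_1\theta_0\rho(1-\rho)+k_1\rho^2\Big(\theta_0+\frac{1+\log(8/\rho)}{4a}\Big)\le k_1\theta_0\rho(2-\rho)+\frac{k_1\rho}a .$$
Since $1/a\le4\theta_0/\log a$, this is at most $(1+4/\log a)\,k_1\theta_0\rho(2-\rho)$.

**Construction.** Set
$$\ell=\log a-\log\log a,\qquad \mu=\frac\rho{2a},\qquad \gamma=\mu e^\ell=\frac\rho{2\log a},\qquad \nu=\frac\rho{b+1},$$
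$$z_0=\mu\ell,\qquad \bar z=z_0+\mu+\nu,\qquad\theta_1=\frac{\ell+1}{4a}+\frac1{2(b+1)} .$$
Then $\mu<\gamma\le\frac12$ and $\nu\le\frac12$. Also $\theta_1\le\theta_0$ and $\theta_1/\theta_0\to1$, and $\bar z=2\rho\theta_1\le2k_2/k_1$.

Let $\mathcal Y=[0,1]^2$ with the maximum norm, let $\Omega=[0,\bar z]$, and let
$$g_0(z;s,\eta)=\eta\Big(z-\frac{\bar z}2\Big)-s\int_0^z\min\{\mu e^{t/\mu},\gamma\}\,dt+\mu z-\frac12(z-z_0)_+^2 .$$
This is affine in the label $(s,\eta)$ and concave in $z$. Its derivative
$$\partial_zg_0=\eta+\mu-s\min\{\mu e^{z/\mu},\gamma\}-(z-z_0)_+$$
has exactly one zero on $[0,\infty)$, namely
$$\hat z(s,\eta)=\begin{cases}\mu\log\dfrac{\eta+\mu}{\mu s},& s\gamma\ge\eta+\mu,\\[2mm] z_0+\eta+\mu-s\gamma,& s\gamma\le\eta+\mu.\end{cases}$$
The oracle is $w^*=\min\{\hat z,\bar z\}$.

**Lipschitz constants.** The two formulas agree on their common boundary. In both regions $|\partial_\eta\hat z|\le1$ and $|\partial_s\hat z|\le\gamma$; in the first, this uses $s\ge\mu/\gamma$. So $w^*$ is $(1+\gamma)$-Lipschitz.

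On $\Omega\times\mathcal Y$ we have $-\gamma-\nu\le\partial_zg_0\le1+\mu$. The decision quality is therefore $(1+\gamma)^2$-Lipschitz in the prediction. Its Lipschitz constant in the label is at most
$$\bar z/2+\gamma\bar z\le(1+2\gamma)\,k_2/k_1\le(1+\gamma)^2k_2/k_1 .$$
Hence $g=c_0g_0$, with $c_0=k_1/(1+\gamma)^2$, satisfies Assumptions 3.1 and 5.1.

**Regrets.** Let $\mathcal X$ be a single point, and take
$$y_s=(0,0),\qquad y_t=\tilde f=(0,1),\qquad f=(1,0).$$
The corresponding decisions are $z_0+\mu$, $\bar z$ and $0$. There is only one coupling, $\|y_t-y_s\|=1$, and $\mathrm{err}_T(\tilde f)=0$. Direct evaluation gives
$$\varepsilon=r(f,y_s)=c_0\mu^2\big(\ell+\tfrac12\big),\qquad \tilde\varepsilon=r(\tilde f,y_s)=\tfrac12c_0\nu^2,\qquad \mathrm{err}_T(f)=c_0\bar z+\varepsilon-\tilde\varepsilon .$$
Any valid label weight is at least $\mathrm{err}_T(f)-(1+a)\varepsilon-b\tilde\varepsilon$. Therefore
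$$\kappa^*\ge c_0\Big[2\rho\theta_1-\frac{\rho^2(\ell+\frac12)}{4a}-\frac{\rho^2}{2(b+1)}\Big]\ge c_0\,\theta_1\,\rho(2-\rho).$$
Since $c_0/k_1\to1$ and $\theta_1/\theta_0\to1$ uniformly in $k_1,k_2$, the theorem follows. ∎

**Proof of (4).** Fix $k_1,k_2$ and let $a,b\to\infty$, so that eventually $\rho=1$. Here $A=k_1$, and $\log(A/\varepsilon)\sim2\log a\sim2\ell$. Thus $c_0\mu\ell\sim\sqrt{\frac12A\varepsilon\log(A/\varepsilon)}$ and $c_0\nu\sim\sqrt{2A\tilde\varepsilon}$. Finally, $\mathrm{err}_T(f)\ge c_0\mu\ell+c_0\nu(1-\nu/2)$. ∎

## D Proof of Theorem 5.6

**(i)** We use the two-point case of Sudakov's minoration. Fix $y,p,\tilde p$, and let $z=w^*(p)$ and $\tilde z=w^*(\tilde p)$. Keeping only these two decisions in the maximum, and using $\max\{\alpha,\beta\}=\frac12(\alpha+\beta+|\alpha-\beta|)$, we get
$$\mathbb E_NV(y+tN)-V(y)\ge-\frac{r(p,y)+r(\tilde p,y)}2+\frac12\,\mathbb E_N|\langle y+tN,z-\tilde z\rangle| .$$
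By symmetry of $N$, the last expectation is at least $t\,\mathbb E|\langle N,z-\tilde z\rangle|=t\sqrt{2/\pi}\,\|z-\tilde z\|$. Multiplying by $2M$,
$$B\|z-\tilde z\|\le M\,r(p,y)+M\,r(\tilde p,y)+2M\big(\mathbb E_NV(y+tN)-V(y)\big).\tag{11}$$
Since $\|y_t\|\le B$,
$$r(f(x_t),y_t)\le r(\tilde f(x_t),y_t)+B\|w^*(\tilde f(x_t))-w^*(\tilde f(x_s))\|+B\|w^*(\tilde f(x_s))-w^*(f(x_t))\| .$$
Apply (11) with $y=y_s$ to the last term. Then integrate against $\Pi$ and apply (1) to $w^*\circ\tilde f$.

**(ii)** We claim that $\Gamma(t)\le t^2I/2$. Given this,
$$M(\varepsilon+\tilde\varepsilon)+2M\Gamma(t)\le B\sqrt{\pi/2}\,\Big(\frac{\varepsilon+\tilde\varepsilon}t+tI\Big),$$
and optimizing over $t$ in (i) proves (ii).

In the first case, $y_s$ has the law of $y_0+\sigma N$ with $y_0$ independent of $N$. The perturbed label then has the law of $y_0+\sigma'N$, where $\sigma'=\sqrt{\sigma^2+t^2}$. Since $V$ is sublinear,
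$$\Gamma(t)\le(\sigma'-\sigma)\,\mathbb EV(N)\le\frac{t^2\,\mathrm{wid}(\Omega)}{2\sigma}.$$

In the second case, let $V_s(y)=\mathbb EV(y+\sqrt sN)$. For $s>0$ this function is smooth and convex, with bounded Hessian. It satisfies $\nabla V_s\in\operatorname{conv}\Omega$ and $\partial_sV_s=\frac12\Delta V_s\ge0$. Tonelli's theorem and integration by parts give
$$\Gamma(t)=\frac12\int_0^{t^2}\!\!\int\psi\,\Delta V_s\,dy\,ds=\frac12\int_0^{t^2}\!\!\int\langle\nabla V_s,-\nabla\psi\rangle\,dy\,ds\le\frac{t^2}2\int V(-\nabla\psi)\,dy .$$

**(iii)** Let $\psi$ be the density of $\mathcal N(0,\sigma^2\mathrm{Id})$. Since $y\psi=-\sigma^2\nabla\psi$, the two definitions of $I$ agree. Let $z_i$ be the vertices of $\operatorname{conv}\Omega$, with normal cones $K_i$. A *wall* is an intersection $F=K_i\cap K_j$ of dimension $d-1$. Put $J_F=\|z_i-z_j\|$. The outward unit normal of $K_i$ on $F$ is $n_F=(z_j-z_i)/J_F$. The divergence theorem on each cone gives
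$$\sigma\,\mathrm{wid}(\Omega)=\mathbb EV(y_s)=-\sigma^2\sum_i\int_{K_i}\langle z_i,\nabla\psi\rangle=\sigma^2\sum_FJ_F\int_F\psi ,$$
where integrals over walls use surface measure. We can therefore choose compact subsets $F'$ of the relative interiors of the walls so that $I'=\sum_FJ_F\int_{F'}\psi$ is arbitrarily close to $I>0$.

On $F'$, the only optimal vertices are $z_i$ and $z_j$. For small $t$, the slabs
$$\{x_0+hn_F:\ x_0\in F',\ 0<|h|<t\}$$
are thus disjoint. At each point $x$ of such a slab, one of $z_i,z_j$ is the unique optimum $\tilde z(x)$. The other, $z(x)$, has regret $|h|J_F$.

Let $\mathcal X=\mathbb R^d$, and couple the domains by $x_t=x_s=y_s$. Take $\tilde f(x)=x$, so that $\tilde\varepsilon$, $\phi$ and the feature term vanish. On the slabs, let $f(x)$ be a fixed interior point of the normal cone of $z(x)$, and let the target label be $B(\tilde z(x)-z(x))/J_F$. Elsewhere let $f=\tilde f$, and let the target label be zero. As $t\to0$, continuity of $\psi$ gives
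$$\varepsilon=(1+o(1))\,t^2I',\qquad \mathrm{err}_T(f)-\mathrm{err}_T(\tilde f)=(2+o(1))\,BtI'=(2+o(1))\,B\sqrt{I'\varepsilon}.$$
Letting $I'\to I$ rules out every factor below $2$. ∎
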